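\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\tpose}{^\top}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\sample}[1]{\vect{\xi}^{(#1)}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\enorm}[1]{\left\lVert#1\right\rVert_{\exp}}
\newcommand{\worst}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\bf Multivariate Chebyshev Inequality with Moments Estimated from a Stationary Reversible Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
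\maketitle

\begin{abstract}
The empirical Chebyshev inequality bounds the probability that a new sample in $\R^n$ lies at Mahalanobis distance more than $\lambda\ge1$ from $N$ earlier ones. For i.i.d.\ samples the bound is of order $n/M$, where $M=\min\{N,\lambda^2\}$. We assume instead that the samples are a function of consecutive states of a stationary reversible Markov chain, with no condition on mixing or on moments. We show that the worst-case probability is $M^{-1/2}(1+(\log M)/n)^{n-1}$ up to a factor $C^n$, where $C$ is an absolute constant. This is the exact order in every fixed dimension. The exponential dependence on the dimension is real: a fixed confidence level for all such chains requires $N\ge(4-o(1))^n$ and $\lambda\ge(2-o(1))^n$, and exponentially large $N$ and $\lambda$ suffice.
\end{abstract}

\section{Introduction}

The inequality of \citet{Chebyshev} turns a mean and a variance into a prediction interval that is valid for every distribution having these two moments. \citet{Saw} found that the moments may be replaced by their sample estimates, and \citet{Stellato} extended this to random vectors. Let $D_N$ be the Mahalanobis distance of a new sample in $\R^n$, computed from the empirical mean and covariance of $N$ earlier ones. If the samples are i.i.d.\ and the empirical covariance is nonsingular, their theorem gives
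\begin{equation}\label{eq:iid}
\Prob(D_N\ge\lambda)\le\frac{n}{\lambda^2}+\frac{n}{N}\le\frac{2n}{M},\qquad M\coloneqq\min\{N,\lambda^2\}.
\end{equation}

Inequality \eqref{eq:iid} asks nothing of the distribution, but its proof needs the samples to be exchangeable. This excludes data recorded along a trajectory, such as the output of a Metropolis--Hastings algorithm. Guarantees for such data usually rest on a quantitative form of weak dependence. For example, \citet{Kook} estimate covariances under a spectral gap and a Poincar\'e inequality, and \citet{Barber} bound the coverage loss of conformal prediction by mixing and related coefficients. These quantities are seldom known, and the bounds say nothing about a trajectory that is too short to have mixed.

In one dimension, \citet{CFP} showed that reversibility can take the place of mixing. Give each state of a stationary reversible Markov chain a real label, and call an endpoint of a trajectory an $\varepsilon$-outlier if at most a fraction $\varepsilon$ of the trajectory has a label as small as its own. Their $\sqrt\varepsilon$ test states that
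\begin{equation}\label{eq:cfp}
\Prob(\text{the endpoint is an $\varepsilon$-outlier})\le\sqrt{2\varepsilon},
\end{equation}
and the order $\sqrt\varepsilon$ is optimal. Related tests that run the chain in both directions are due to \citet{Besag} and \citet{CFMP}. The label in \eqref{eq:cfp} must be fixed in advance. The Mahalanobis distance is a maximum over all directions, and the maximizing direction depends on the trajectory. Hence \eqref{eq:cfp} does not bound it when $n\ge2$, and we know of no earlier result that does so without a mixing assumption.

In this paper we find the counterpart of \eqref{eq:iid} for stationary reversible chains. For each fixed $n$ and large $M$, the worst-case probability has exact order
\[
\frac{(\log M)^{n-1}}{\sqrt M}.
\]
The dependence on the dimension changes completely. Whereas \eqref{eq:iid} is informative once $M$ is a multiple of $n$, for reversible chains it is necessary and sufficient that $M$ be exponential in $n$. The upper bound comes from a version of \eqref{eq:cfp} in which an affine label may be chosen after seeing the trajectory, provided that the endpoint stands out by a factor $2^{n+1}-1$. The lower bound comes from random walks on triangular matrices and is expressed by a product of $n$ arcsine variables.

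\section{Main Results}

We first fix the sampling model and the quantity to be bounded.

\begin{definition}
A \emph{reversible sample} in $\R^n$ is a sequence $\sample{t}=\Phi(X_t)$, $t\in\mathbb Z$. Here $(X_t)$ is a stationary Markov chain on a standard Borel space, reversible with respect to its stationary law $\pi$, and $\Phi$ is any measurable map into $\R^n$. For $N\ge2$ put
\[
\vect\mu_N\coloneqq\frac1N\sum_{t=1}^N\sample{t},\qquad
\vect\Sigma_N\coloneqq\frac1{N-1}\sum_{t=1}^N(\sample{t}-\vect\mu_N)(\sample{t}-\vect\mu_N)\tpose .
\]
The \emph{Mahalanobis distance} $D_N\in[0,\infty]$ is defined by requiring, for all $\lambda\ge0$,
\begin{equation}\label{eq:D}
D_N>\lambda\iff\big(\vect v\tpose(\sample{N+1}-\vect\mu_N)\big)^2>\lambda^2\,\vect v\tpose\vect\Sigma_N\vect v\ \text{ for some }\vect v\in\R^n .
\end{equation}
We write $\worst_n(N,\lambda)$ for the supremum of $\Prob(D_N>\lambda)$ over all reversible samples in $\R^n$.
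\end{definition}

If $\vect\Sigma_N$ is nonsingular, then $D_N^2=(\sample{N+1}-\vect\mu_N)\tpose\vect\Sigma_N^{-1}(\sample{N+1}-\vect\mu_N)$. Singular covariances do not affect the supremum when $N>n$. Indeed, adding small i.i.d.\ Gaussian noise gives another reversible sample, for which $\vect\Sigma_N$ is almost surely nonsingular, and \eqref{eq:D} is an open condition on the data.

Our bounds involve the function
\[
H_n(M)\coloneqq\frac1{\sqrt M}\Big(1+\frac{\log M}{n}\Big)^{n-1},\qquad M\ge1 .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge1$, $N\ge2$ and $\lambda\ge1$,
\[
C^{-n}H_n(M)\le\worst_n(N,\lambda)\le C^nH_n(M),\qquad M=\min\{N,\lambda^2\}.
\]
\end{theorem}

The lower bound has a more precise form, which is the informative one in high dimension. Let $\beta_1,\beta_2,\dots$ be independent with the arcsine density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$, and put
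\[
\psi_n(x)\coloneqq\E\big[(1-\beta_1\cdots\beta_n)^x\big],\qquad x\ge0 .
\]

\begin{theorem}\label{thm:lower}
For all $n\ge1$, $N\ge2$, $\lambda\ge1$ and $K>0$,
\[
\worst_n(N,\lambda)\ge\psi_n(N)\ge1-\frac{N}{2^n}
\qquad\text{and}\qquad
\worst_n(N,\lambda)\ge(1-e^{-K})\,\psi_n(1+4K\lambda^2).
\]
Both bounds remain true if only chains with finitely many states are allowed.
\end{theorem}

For instance, take $n=30$, $N=10^6$ and $\lambda=1000$. The i.i.d.\ bound \eqref{eq:iid} is $6\cdot10^{-5}$, while some reversible sample has $\Prob(D_N>\lambda)>0.999$. Such a sample exists for every larger $\lambda$ as well.

\begin{corollary}\label{cor:exp}
Fix $\varepsilon\in(0,1)$. If $N_n\ge2$ and $\lambda_n\ge1$ satisfy $\worst_n(N_n,\lambda_n)\le\varepsilon$ for all $n$, then
\[
\liminf_{n\to\infty}N_n^{1/n}\ge4,\qquad\liminf_{n\to\infty}\lambda_n^{1/n}\ge2 .
\]
Conversely, $\worst_n(N,\lambda)\le\varepsilon$ whenever $\min\{N,\lambda^2\}\ge C_1^n\varepsilon^{-3}$, where $C_1$ is an absolute constant.
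\end{corollary}

The upper bound in Theorem~\ref{thm:main} follows from a stronger statement that does not refer to moments. Part (a) counts the outliers along a whole trajectory and allows a nonstationary start. Part (b) is the multivariate form of \eqref{eq:cfp}.

\begin{theorem}\label{thm:affine}
Consider a reversible sample in $\R^n$, let $N\ge1$ and put $\kappa=2^{n+1}-1$.
\begin{enumerate}
\item[(a)] Let $Z$ be the number of $t\in\{1,\dots,N\}$ for which some affine function $\ell:\R^n\to\R$ satisfies $|\ell(\sample{t+1})|>\kappa\max_{1\le s\le t}|\ell(\sample{s})|$. If the chain is started at time $1$ from a law with density $h\in L^2(\pi)$, then for all $u\ge0$
\[
\Prob\big(Z\ge u\cdot1500^nNH_n(N)\big)\le6\,\norm{h}_{L^2(\pi)}\,e^{-u}.
\]
\item[(b)] Let the chain be stationary and let $1\le M\le N$. The probability that some affine $\ell$ satisfies $|\ell(\sample{N+1})|>\kappa|\ell(\sample{t})|$ for all but at most $N/M$ of the times $t\in\{1,\dots,N\}$ is at most $32\cdot1500^nH_n(M)$.
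\end{enumerate}
\end{theorem}

\begin{remark}
Neither reversibility nor the Markov property can be dropped, even for $n=1$. Let $X_{t+1}=X_t+1$ modulo $q$, with $X_1$ uniform on $\{0,\dots,q-1\}$, and let $\Phi(x)=a^x$. For large $a$ this stationary Markov chain has $\Prob(D_N>\lambda)\ge1-N/q$. If the direction of rotation is chosen once by a fair coin, the process is stationary and invariant under time reversal, and the probability is at least $(1-N/q)/2$.
\end{remark}

\section{Proof of the Main Results}

We need four lemmas. The first reduces outliers in $j$ dimensions to outliers in $j-1$ dimensions and records of a real label. The next two count such records, and the fourth supplies the examples. We also use that
\begin{equation}\label{eq:Hmono}
H_n(a)\le\sqrt{b/a}\;H_n(b)\qquad(1\le a\le b).
\end{equation}

For $0\le j\le n$, let $\mathcal A_j$ be the space of affine functions of the first $j$ coordinates, and let $\kappa_j=2^{j+1}-1$. For a finite nonempty set of times $I$, write $\norm{\ell}_I=\max_{s\in I}|\ell(\sample{s})|$. We call $t$ a \emph{$j$-alarm for $I$} if
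\[
|\ell(\sample{t})|>\kappa_j\norm{\ell}_I\quad\text{for some }\ell\in\mathcal A_j .
\]
There are no $0$-alarms, and a $j$-alarm for $I$ is a $j$-alarm for every nonempty subset of $I$. For $j\ge1$ define
\[
\varphi_j(I)\coloneqq\min\big\{\norm{\ell}_I:\ \ell\in\mathcal A_j\text{ has coefficient $1$ on coordinate $j$}\big\}.
\]
The minimum is attained, because it is the distance from a point to a subspace of $\R^I$. The value $\varphi_j(I)$ increases with $I$ and does not depend on the order of the samples. Alarms are open conditions on the data and $\varphi_j$ is upper semicontinuous, so both are measurable.

\begin{lemma}\label{lem:alarm}
Let $I\subseteq I'$ and $1\le j\le n$. If $t$ is a $j$-alarm for $I'$ but not a $(j-1)$-alarm for $I$, then $\varphi_j(I\cup\{t\})>\varphi_j(I')$.
\end{lemma}

\begin{proof}
Let $\ell\in\mathcal A_j$ witness the alarm for $I'$. If $\ell$ belonged to $\mathcal A_{j-1}$, then $t$ would be a $(j-1)$-alarm for $I$. So we can scale $\ell$ to have coefficient $1$ on coordinate $j$. Let $\ell'$ attain $a=\varphi_j(I\cup\{t\})$. Since $\ell-\ell'\in\mathcal A_{j-1}$,
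\[
\kappa_j\norm{\ell}_{I'}<|\ell(\sample{t})|\le a+\kappa_{j-1}\norm{\ell-\ell'}_I\le(1+\kappa_{j-1})a+\kappa_{j-1}\norm{\ell}_{I'} .
\]
As $\kappa_j-\kappa_{j-1}=1+\kappa_{j-1}$, this gives $a>\norm{\ell}_{I'}\ge\varphi_j(I')$.
\end{proof}

To iterate Lemma~\ref{lem:alarm} with only a constant loss per dimension, we measure counts in a suitable operator norm. A \emph{segment} is a finite sequence of at least two states, possibly with marks at its interior times. Its \emph{reversal} is the same sequence read backwards. Suppose that for each state $x$ we are given, measurably in $x$, the law of a random segment $\omega$ starting at $x$. Suppose also that the law of $\omega$ is invariant under reversal when $x\sim\pi$. For a measurable function $F\ge0$ of the segment, define
\[
(T_Fg)(x)\coloneqq\E_x\big[F(\omega)\,g(\text{last state of }\omega)\big],\qquad
[F]\coloneqq\norm{T_F}_{L^2(\pi)\to L^2(\pi)}\in[0,\infty].
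\]
The functional $[\,\cdot\,]$ is monotone, positively homogeneous and countably subadditive, and $[1]=1$. The adjoint of $T_F$ is obtained by composing $F$ with reversal. Put
\[
\enorm{F}\coloneqq\inf\big\{w>0:\ [e^{F/w}]\le2\big\}.
\]
This functional is monotone and positively homogeneous, and it is subadditive by convexity of the exponential. We have $\enorm{1}=1/\log2$. By monotone convergence, $[e^{F/w}]\le2$ for every positive $w\ge\enorm{F}$.

Now draw segments $\omega_1,\omega_2,\dots$ successively, each starting where the previous one ends. We use the same notation for functions of finite sequences of segments. The operator of $F_1(\omega_1)\cdots F_r(\omega_r)$ is $T_{F_1}\cdots T_{F_r}$. Taking adjoints shows that the stationary law of $(\omega_1,\dots,\omega_r)$ is again invariant under reversal. An \emph{$L$-string} is $(\omega_1,\dots,\omega_G)$, where $G$ is an independent geometric variable on $\{1,2,\dots\}$ with mean $L$. A \emph{label} is a measurable real function $\varphi$ of a segment that is invariant under reversal.

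The next proof joins two trajectories back to back, as in \citet{CFP}. Geometric lengths are used for a related purpose by \citet{CFMP}, and the expansion in moments follows \citet{Khasminskii}.

\begin{lemma}\label{lem:rare}
Let $\varphi$ be a label, and let $E$ be a measurable, reversal-invariant set of segments with $[1_E]\le\delta$. Call an index $i$ an \emph{$E$-record} if $\omega_i\in E$ and $\varphi(\omega_i)>\varphi(\omega_{i'})$ for all $i'<i$ with $\omega_{i'}\in E$. For $L\ge2$, the number $Y_E$ of $E$-records in an $L$-string satisfies
\[
\enorm{Y_E}\le4\sqrt{2+2L\delta}.
\]
\end{lemma}

\begin{proof}
Put $\rho=1-1/L$ and $\sigma^2=2+2L\delta$. For a function $F\ge0$ of finite sequences of segments, including the empty sequence, let
\[
S_F\coloneqq\sum_{r\ge0}\rho^r\,T_{F(\omega_1,\dots,\omega_r)} .
\]
By the Markov property, $S_FS_{F'}$ corresponds to the sum of $F(\text{prefix})F'(\text{suffix})$ over all ways of cutting the sequence in two. Consider the three operators
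\begin{gather*}
R\coloneqq S_1=(\Id-\rho T_1)^{-1},\qquad
U\coloneqq S_{1\{\text{no segment lies in }E\}}=(\Id-\rho T_{1_{E^c}})^{-1},\\
Q\coloneqq S_{1\{r\ge1\text{ and the last index is an $E$-record}\}} .
\end{gather*}
They preserve nonnegativity and have norm at most $L$. Both $R$ and $U$ are self-adjoint and positive definite. In the order of quadratic forms, $R^{-1}\succeq\Id/L$, and so $U^{-1}=R^{-1}+\rho T_{1_E}\preceq(1+L\delta)R^{-1}$. Inverting gives
\begin{equation}\label{eq:form}
R\preceq(1+L\delta)\,U .
\end{equation}

The product $QUQ^*$ counts the pairs $i<i'$ such that $i$ is an $E$-record from the left, $i'$ is an $E$-record from the right, and no segment between them lies in $E$. If $\varphi(\omega_i)\ge\varphi(\omega_{i'})$, then $i$ is the first index attaining the largest label among the segments in $E$. Otherwise $i'$ is the last such index. Either index determines the pair, so every sequence has at most two such pairs. Hence $\langle f,QUQ^*f\rangle\le2\langle f,Rf\rangle$ for $f\ge0$, and \eqref{eq:form} yields
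\[
\langle Q^*f,RQ^*f\rangle\le\sigma^2\langle f,Rf\rangle\qquad(f\ge0).
\]
This can be iterated because $Q^*f\ge0$. For $f,g\ge0$, the Cauchy--Schwarz inequality for the form of $R$ then gives
\[
\langle f,Q^kRg\rangle\le\sigma^k\langle f,Rf\rangle^{1/2}\langle g,Rg\rangle^{1/2}\le L\sigma^k\norm{f}\,\norm{g}.
\]

An $E$-record remains one when an initial part of the sequence before it is deleted. Therefore the function represented by $Q^kR$ is at least $\binom{Y_E}{k}$. Since $\Prob(G=r)=\rho^r/(L\rho)$ and $\rho\ge1/2$, we get $[\binom{Y_E}{k}]\le2\sigma^k$ for $k\ge1$. With $\theta=1/(3\sigma)$,
\[
\big[(1+\theta)^{Y_E}\big]\le1+2\sum_{k\ge1}3^{-k}=2 .
\]
The claim follows from $\log(1+\theta)\ge1/(3\sigma+1)\ge1/(4\sigma)$.
\end{proof}

When $E$ contains all segments we speak simply of records. The gain from small $\delta$ in Lemma~\ref{lem:rare} lets us attach weights to the records, however these weights are correlated with the labels.

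\begin{lemma}\label{lem:weighted}
Let $\varphi$ be a label and let $W\ge0$ be a measurable function of a segment. For an $L$-string with $L=1$ or $L\ge2$,
\begin{equation}\label{eq:weighted}
\enorm{\sum_{i=1}^GW(\omega_i)\,1\{i\text{ is a record}\}}\le42\sqrt L\,\enorm{W}.
\end{equation}
For a $2$-string we also have $\enorm{\sum_{i=1}^GW(\omega_i)}\le3\enorm{W}$.
\end{lemma}

\begin{proof}
By homogeneity it suffices to treat $[e^W]\le2$, with $\enorm{W}$ replaced by $1$. If $[e^V]\le z$ and $(L-1)z<L$, summing over the value of $G$ gives
\begin{equation}\label{eq:geom}
\Big[\exp\sum_{i=1}^GV(\omega_i)\Big]\le\frac{z}{L-(L-1)z}.
\end{equation}
Since $e^{W/3}\le(2+e^W)/3$, the last claim follows with $V=W/3$, $z=4/3$ and $L=2$.

Inequality \eqref{eq:weighted} is trivial for $L=1$, so let $L\ge2$ and put $b=\lceil\log(4L)\rceil$. Let $E_k$ be the union of $\{W>k\}$ and its reversal, so that $[1_{E_k}]\le4e^{-k}$. We have $W\le\sum_{k=0}^{b-1}1_{E_k}+(W-b)_+$, and a record that lies in $E_k$ is an $E_k$-record. The sum in \eqref{eq:weighted} is therefore at most
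\[
\sum_{k=0}^{b-1}Y_{E_k}+\sum_{i=1}^G(W(\omega_i)-b)_+ .
\]
As $[e^{(W-b)_+}]\le1+2e^{-b}\le1+1/(2L)$, inequality \eqref{eq:geom} shows that the second sum has norm at most $1$. For $k<b$ we have $2\le8Le^{-k}$, so Lemma~\ref{lem:rare} gives $\enorm{Y_{E_k}}\le16\sqrt L\,e^{-k/2}$. The total is at most $1+16\sqrt L/(1-e^{-1/2})\le42\sqrt L$.
\end{proof}

The last lemma uses the fact that entries of products of triangular matrices behave, on a logarithmic scale, like iterated maxima of paths. This link is well known; see \citet{BBO}. Let $\vect J$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. For $\tau>0$ and $\vect a\in\R^n$, let $\vect\Delta_\tau(\vect a)$ be the diagonal matrix with $i$th entry $\exp\sum_{j\ge i}\tau^{n+1-j}a_j$. Define
\begin{equation}\label{eq:step}
\vect S_k\coloneqq\vect\Delta_\tau(\vect a_k)\,e^{s_k\vect J}\,\vect\Delta_\tau(\vect b_k),\qquad k\ge1,
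\end{equation}
where the $\vect a_k$ and $\vect b_k$ are standard Gaussian vectors and the $s_k$ are uniform signs, all independent. Inversion replaces $(\vect a_k,s_k,\vect b_k)$ by $(-\vect b_k,-s_k,-\vect a_k)$, so $\vect S_k$ and $\vect S_k^{-1}$ have the same law.

\begin{lemma}\label{lem:walk}
Let $T\ge1$, and let $y_t$ be the $(1,n)$ entry of $\vect S_1\cdots\vect S_t$. With probability at least $\psi_n(T-1)$, we have $y_T\ne0$ for all large $\tau$, and $y_t/y_T\to0$ as $\tau\to\infty$ for every $1\le t<T$.
\end{lemma}

\begin{proof}
The $(i,i')$ entry of $e^{s\vect J}$ is $s^{i'-i}/(i'-i)!$ for $i\le i'$, and zero otherwise. Thus $y_t$ is a sum over index sequences $1=i_0\le i_1\le\dots\le i_t=n$. Encode such a sequence by $u_j=\min\{k:i_k>j\}$ for $j<n$, and $u_n=t$. This gives
\begin{equation}\label{eq:expansion}
y_t=\sum_{1\le u_1\le\dots\le u_n=t}c(u)\exp\Big(\sum_{j=1}^n\tau^{n+1-j}A_j(u_j)\Big),
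\end{equation}
where the coefficients $c(u)$ are nonzero and do not depend on $\tau$, and
\[
A_j(u)=\sum_{k\le u}a_{k,j}+\sum_{k<u}b_{k,j}\quad(j<n),\qquad A_n(u)=\sum_{k\le u}(a_{k,n}+b_{k,n}).
\]
The $A_j$ are independent random walks with i.i.d.\ centered Gaussian increments.

Put $u_0^*=1$, and let $u_j^*$ be the almost surely unique maximizer of $A_j$ on $\{u_{j-1}^*,\dots,T\}$. Any other sequence $1\le u_1\le\dots\le u_n\le T$ has $A_j(u_j)<A_j(u_j^*)$ at the first index $j$ where it differs from $u^*$. Its term in \eqref{eq:expansion} is therefore negligible against that of $u^*$ as $\tau\to\infty$. So the conclusion holds on the event $\{u_n^*=T\}$.

To compute the probability of this event we use the discrete arcsine law of Sparre Andersen \citep[Section XII.8]{Feller}. For a walk of $r$ steps with i.i.d.\ symmetric continuous increments, the maximum occurs $k$ steps before the end with probability
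\[
4^{-r}\binom{2k}{k}\binom{2r-2k}{r-k}=\E\left[\binom rk\beta_1^k(1-\beta_1)^{r-k}\right].
\]
In law, $T-u_j^*$ is thus obtained from $T-u_{j-1}^*$ by binomial thinning with an independent retention probability $\beta_j$. Hence $T-u_n^*$ is a mixed binomial variable with parameters $T-1$ and $\beta_1\cdots\beta_n$. It vanishes with probability $\psi_n(T-1)$.
\end{proof}

We now prove the theorems, starting with the two from which Theorem~\ref{thm:main} follows.

\subsection*{Proof of Theorem~\ref{thm:affine}}

Give the times $t\ge2$ i.i.d.\ ranks $r_t\in\{0,1,\dots\}$ with $\Prob(r_t\ge k)=2^{-k}$, independent of the chain, and put $r_1=\infty$. A \emph{$k$-block} is an interval of times $[s,s']$ whose endpoints are consecutive times of rank at least $k$. We regard it as the segment $(X_s,\dots,X_{s'})$, marked with its interior ranks. Its length $s'-s$ is geometric with mean $2^k$, and given the length the interior ranks are i.i.d. Hence its stationary law is invariant under reversal. A time of rank at least $k$ has rank at least $m\ge k$ with probability $2^{k-m}$, independently of the $k$-blocks. So an $m$-block is a $2^{m-k}$-string of $k$-blocks. Each $\varphi_j$ is a label.

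For a block $B=[s,s']$, let $Z_j(B)$ be the number of $t\in(s,s']$ that are $j$-alarms for $[s,t-1]$. Fix $j\ge1$ and define weights on the $k$-blocks by
\[
W_0\coloneqq1,\qquad W_k(B')\coloneqq\sum_{(k-1)\text{-blocks }B''\subseteq B'}Z_{j-1}(B'')\quad(k\ge1).
\]
We claim that every $m$-block $B$ satisfies
\begin{equation}\label{eq:recursion}
Z_j(B)\le Z_{j-1}(B)+\sum_{k=0}^m\ \sum_{k\text{-blocks }B'\subseteq B}W_k(B')\,1\{B'\text{ is a record}\},
\end{equation}
where records refer to the label $\varphi_j$ and to the sequence of $k$-blocks of $B$.

Let $t$ be counted by $Z_j(B)$ but not by $Z_{j-1}(B)$. For $k\le m$, let $B_k=[s_k,s_k']$ be the $k$-block with $s_k<t\le s_k'$, and put $I_k=[s_k,t-1]$. These sets are nonempty and increase with $k$. Choose the smallest $k$ such that $t$ is not a $(j-1)$-alarm for $I_k$. It exists because $k=m$ qualifies. By Lemma~\ref{lem:alarm},
\[
\varphi_j(B_k)\ge\varphi_j(I_k\cup\{t\})>\varphi_j(I_m).
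\]
All earlier $k$-blocks of $B$ are contained in $I_m$, so $B_k$ is a record. If $k=0$, then $t$ is the only time in $(s_0,s_0']$, and it is counted by $W_0$. If $k\ge1$, then $t$ is a $(j-1)$-alarm for $I_{k-1}$, and it is counted by $W_k(B_k)$. This proves \eqref{eq:recursion}.

Let $z_j(m)=2^{-m/2}\enorm{Z_j}$, with the norm computed on $m$-blocks. Then $z_0(m)=0$. For $k\ge1$, the last claim of Lemma~\ref{lem:weighted} gives $\enorm{W_k}\le3\cdot2^{(k-1)/2}z_{j-1}(k-1)$. Applying \eqref{eq:weighted} with $L=2^{m-k}$ to each inner sum of \eqref{eq:recursion}, we obtain
\[
z_j(m)\le z_{j-1}(m)+\frac{42}{\log2}+\frac{126}{\sqrt2}\sum_{k=0}^{m-1}z_{j-1}(k)\le90\Big(1+\sum_{k=0}^mz_{j-1}(k)\Big).
\]
In particular $z_1(m)\le90$. Since $\sum_{k=0}^m\binom{k+j-2}{j-2}=\binom{m+j-1}{j-1}$ for $j\ge2$, induction gives
\[
z_j(m)\le180^j\binom{m+j-1}{j-1}.
\]

Take $m=\lceil\log_2N\rceil$. For $n\ge2$,
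\[
\binom{m+n-1}{n-1}\le e^{n-1}\Big(1+\frac m{n-1}\Big)^{n-1}\le(3e)^{n-1}\Big(1+\frac{\log N}n\Big)^{n-1},
\]
and the outer inequality also holds for $n=1$. As $2^m\le2N$, it follows that on $m$-blocks
\[
\enorm{Z_n}\le w\coloneqq1500^nNH_n(N).
\]
The first $m$-block $B$ has length at least $N$ with probability $(1-2^{-m})^{N-1}\ge1/e$. This event is independent of the chain, and on it $Z\le Z_n(B)$. For the stationary chain we conclude that
\begin{equation}\label{eq:mgf}
\E\big[h(X_1)e^{Z/w}\big]\le e\,\big\langle h,T_{\exp(Z_n/w)}1\big\rangle\le2e\,\norm{h}_{L^2(\pi)} .
\end{equation}
Markov's inequality now proves (a).

For (b), let $p(t)$ be the stationary probability that $t+1$ is an $n$-alarm for $[1,t]$. Alarms pass to subsets, so by stationarity $p$ is nonincreasing. Jensen's inequality and \eqref{eq:mgf} with $h=1$ give $Np(N)\le\E Z\le2w$. Thus, for every reversible sample and every $N\ge1$,
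\begin{equation}\label{eq:p}
p(N)\le2\cdot1500^nH_n(N).
\end{equation}

The bound in (b) exceeds $1$ if $M<8$, so assume $M\ge8$. Put $q=M/(4N)$ and $N'=\lfloor M/8\rfloor\ge M/16$. Retain each integer time $t\le N$ with probability $q$, independently of everything else. Let $t_1>t_2>\cdots$ be the retained times, and put $t_0=N+1$. If $P$ is the kernel of the chain, then $X_{t_{N'}},\dots,X_{t_1},X_{t_0}$ is a stationary trajectory of the reversible kernel $\sum_{r\ge1}q(1-q)^{r-1}P^r$.

Condition on a trajectory for which the event in (b) occurs, and fix a witness $\ell$. The probability that one of its exceptional times is retained is at most $qN/M=1/4$. Moreover $\E(t_0-t_{N'})=N'/q\le N/2$, so $\Prob(t_{N'}<1)\le1/2$. With conditional probability at least $1/4$, the time $t_0$ is therefore an $n$-alarm for $\{t_1,\dots,t_{N'}\}$. We apply \eqref{eq:p} to the thinned chain and then use \eqref{eq:Hmono}. The event in (b) has probability at most
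\[
8\cdot1500^nH_n(N')\le32\cdot1500^nH_n(M).\tag*{\qed}
\]

\subsection*{Proof of Theorem~\ref{thm:lower}}

The inequality $\psi_n(N)\ge1-N2^{-n}$ follows from Bernoulli's inequality and $\E\beta_1=1/2$. We first prove the other two bounds for a nonstationary random walk, and then transfer them to a finite reversible chain.

Let $p\in(0,1]$, and let $\eta_1,\dots,\eta_N$ be i.i.d.\ Bernoulli variables with parameter $p$, independent of the matrices \eqref{eq:step}. For $1\le t\le N+1$ put
\[
c_t=1+\eta_1+\dots+\eta_{t-1},\qquad\vect V_t=\vect S_1\cdots\vect S_{c_t},\qquad\vect\zeta^{(t)}=\vect V_t\vect e_n ,
\]
where $\vect e_n$ is the last standard basis vector. Let $D_N'$ be the Mahalanobis distance computed from the $\vect\zeta^{(t)}$. Let $m=\eta_1+\dots+\eta_N$, and let $k$ be the number of trailing zeros in $(\eta_1,\dots,\eta_N)$. Exactly $k$ times $t\le N$ have $c_t=c_{N+1}=m+1$.

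Condition on the $\eta_t$ and apply Lemma~\ref{lem:walk} with $T=m+1$. Divide the first coordinates of the $\vect\zeta^{(t)}$ by that of $\vect\zeta^{(N+1)}$, and let $\tau\to\infty$. With probability at least $\psi_n(m)$, the ratios tend to $1$ at the last $k+1$ times and to $0$ at the others. The first $N$ limits have mean $k/N$ and unbiased variance $k(N-k)/(N(N-1))$. If $k<N/(4\lambda^2)$, then $(N-1)(N-k)/N>N/4>\lambda^2k$, and hence
\[
\Big(1-\frac kN\Big)^2>\lambda^2\,\frac{k(N-k)}{N(N-1)} .
\]
In that case $D_N'>\lambda$ for all large $\tau$. By Fatou's lemma,
\begin{equation}\label{eq:free}
\liminf_{\tau\to\infty}\Prob(D_N'>\lambda)\ge\E\big[\psi_n(m)\,1\{k<N/(4\lambda^2)\}\big].
\end{equation}

For $p=1$ the right-hand side is $\psi_n(N)$. If $4K\lambda^2>N$, this already implies the second bound, because $\psi_n$ is decreasing. Otherwise take $p=4K\lambda^2/N$. Then
\[
\Prob\big(k<N/(4\lambda^2)\big)=1-(1-p)^{\lceil N/(4\lambda^2)\rceil}\ge1-e^{-K}.
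\]
Given any value $k<N$, the variable $m$ has mean $1+p(N-k-1)\le1+4K\lambda^2$. Since $\psi_n$ is convex and decreasing, Jensen's inequality bounds the right-hand side of \eqref{eq:free} below by $(1-e^{-K})\psi_n(1+4K\lambda^2)$.

It remains to show that, for fixed $\tau$ and $\delta>0$, some finite reversible chain has $\Prob(D_N>\lambda)\ge\Prob(D_N'>\lambda)-2\delta$. First apply an odd rounding map with finite range to every Gaussian coordinate in \eqref{eq:step}. Condition \eqref{eq:D} is open, so by Fatou's lemma a sufficiently fine rounding lowers $\Prob(D_N'>\lambda)$ by at most $\delta$. The increments $\vect V_t^{-1}\vect V_{t+1}$ are now i.i.d.\ with a finitely supported law $\nu$ that is invariant under inversion.

The support $\mathcal S$ of $\nu$ generates a group $\Gamma$ of upper triangular matrices. This group is solvable, hence amenable \citep{vonNeumann}. By the theorem of \citet{Folner}, there is a finite nonempty set $\mathcal F\subseteq\Gamma$ with
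\[
\big|\{\vect g\in\mathcal F:\ \vect g\mathcal S\not\subseteq\mathcal F\}\big|\le\frac{\delta}{N}\,|\mathcal F| .
\]
Define a chain on $\mathcal F$ as follows. From $\vect g$, propose $\vect g\vect S$ with $\vect S\sim\nu$, and stay at $\vect g$ if the proposal is outside $\mathcal F$. The transition matrix is symmetric, so the chain is reversible with respect to the uniform law. Let $\Phi(\vect g)=\vect g\vect e_n$.

Take $X_1$ uniform and independent of the walk, and use the increments of the walk as proposals. With probability at least $1-\delta$, none of the $N$ proposals is rejected. Then $\sample{t}=X_1\vect V_1^{-1}\vect\zeta^{(t)}$ for $1\le t\le N+1$. Condition \eqref{eq:D} is invariant under invertible linear maps, so $D_N=D_N'$ on this event.\qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Suppose that $D_N>\lambda$. Take $\vect v$ from \eqref{eq:D} and put $\ell(\vect x)=\vect v\tpose(\vect x-\vect\mu_N)$. Then
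\[
\sum_{t=1}^N\ell(\sample{t})^2<\frac N{\lambda^2}\,\ell(\sample{N+1})^2 .
\]
With $\kappa=2^{n+1}-1$, at most $\kappa^2N/M$ times $t\le N$ therefore have $\kappa|\ell(\sample{t})|\ge|\ell(\sample{N+1})|$. If $M\ge\kappa^2$, Theorem~\ref{thm:affine}(b) with $M/\kappa^2$ in place of $M$, together with \eqref{eq:Hmono}, gives
\[
\worst_n(N,\lambda)\le32\kappa\cdot1500^nH_n(M)\le64\cdot3000^nH_n(M).
\]
If $M<\kappa^2$, the same bound holds because $\kappa H_n(M)\ge1$.

For the lower bound, note that $-\log\beta_1$ has density at least $e^{-y/2}/\pi$ on $(0,\infty)$. Hence $-\log(\beta_1\cdots\beta_n)$ has density at least $\pi^{-n}y^{n-1}e^{-y/2}/(n-1)!$. Let $x\ge1$ and $a=n+\log(2x)$. On the event $\beta_1\cdots\beta_n\le e^{-a}$ we have $(1-\beta_1\cdots\beta_n)^x\ge1/2$. Using $(n-1)!\le n^{n-1}$, we find
\[
\psi_n(x)\ge\frac{a^{n-1}e^{-a/2}}{\pi^n(n-1)!}\ge\frac{H_n(x)}{\sqrt2\,(\pi\sqrt e)^n}\ge8^{-n}H_n(x).
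\]
If $M=N$, the first bound of Theorem~\ref{thm:lower} finishes the proof. If $M=\lambda^2$, the second bound with $K=1$ and \eqref{eq:Hmono} give
\[
\worst_n(N,\lambda)\ge(1-e^{-1})\,\psi_n(5M)\ge\frac{1-e^{-1}}{\sqrt5}\,8^{-n}H_n(M)\ge30^{-n}H_n(M).\tag*{\qed}
\]

\subsection*{Proof of Corollary~\ref{cor:exp}}

We have $\E\log\beta_1=-\log4$. For $1\le b<4$, the law of large numbers gives $b^n\beta_1\cdots\beta_n\to0$ almost surely. Hence $\psi_n(cb^n)\to1$ for every $c\ge1$. Suppose that $N_n\le b^n$ or $\lambda_n^2\le b^n$ for infinitely many $n$. Then Theorem~\ref{thm:lower}, with $K$ chosen so that $1-e^{-K}>\varepsilon$, contradicts $\worst_n(N_n,\lambda_n)\le\varepsilon$.

Conversely, $1+y\le6e^{y/6}$ implies $H_n(M)\le6^nM^{-1/3}$. By Theorem~\ref{thm:main} we may take $C_1=(6C)^3$.\qed

\section{Applications}

A first use of these results is outlier testing on Markov chain output. By reversibility, Theorem~\ref{thm:affine}(b) applies equally to the first state of a trajectory, which is the setting of \citet{CFP}. It bounds the false alarm probability of an analyst who records $n$ statistics and decides afterwards how to combine them. In particular, let a center and a norm on $\R^n$ be chosen from the data in any way, for example by the robust estimators studied by \citet{Hardin}. Suppose that the endpoint is more than $\kappa$ times as far from the center as all but $N/M$ of the other samples. A norming functional of the endpoint then gives the affine function required in Theorem~\ref{thm:affine}(b).

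A second use is the design of uncertainty sets for robust optimization. A decision that is feasible throughout a prediction set can fail at the next sample only if that sample leaves the set. \citet{Stellato} ask how their ellipsoid compares with sets defined by other norms. Consider the box
\[
\big\{\vect x\in\R^n:\ |x_i-\mu_{N,i}|\le\lambda\,(\vect\Sigma_N)_{ii}^{1/2}\ \text{ for all }i\big\}.
\]
It contains the ellipsoid of radius $\lambda$. For i.i.d.\ samples, a union bound gives it the same guarantee as \eqref{eq:iid}, so these bounds favor the ellipsoid. For reversible samples the comparison changes. If $\sample{N+1}$ leaves the box, it is a $(2/M)$-outlier for one of the $2n$ fixed labels $\pm x_i$. By \eqref{eq:cfp} this has probability at most $4n/\sqrt M$. The box thus reaches level $\varepsilon$ with $M=16n^2/\varepsilon^2$, while by Corollary~\ref{cor:exp} the ellipsoid needs $M$ exponential in $n$.

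Finally, the exponential cost is specific to prediction from the past. Take any stationary sequence, and compare each sample with its $N$ predecessors and $N$ successors. Suppose that the Mahalanobis distance at time $t$ exceeds $\lambda$. In any window $I\ni t$ of $N+1$ consecutive times, the leverage $\sup_\ell\ell(\sample{t})^2/\sum_{s\in I}\ell(\sample{s})^2$, taken over affine $\ell$, then exceeds $\lambda^2/(\lambda^2+2N-1)$. The leverages in $I$ are the diagonal entries of an orthogonal projection of rank at most $n+1$. Averaging over $t\in I$ bounds the probability by $(n+1)(2/\lambda^2+1/N)$. This simply combines the trace argument of \citet{Stellato} with the two-path test of \citet{CFMP}, and it shows that retrospective outlier detection remains linear in the dimension.

\section{Conclusions}

For samples from a stationary reversible Markov chain, the Chebyshev inequality with estimated moments holds without any mixing assumption, and we have determined its worst-case tail up to a factor $C^n$. Each additional dimension contributes exactly one logarithm to the scalar square-root rate. The sample size and the radius needed for a fixed confidence level both grow exponentially with the dimension.

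We have not determined the base of this exponential. Our lower bound for the sample size has base $4$, while the constants in the upper bound are not optimized and are too large for numerical use. It is open whether the product of arcsine variables in Theorem~\ref{thm:lower} gives the true base. The chains that realize the lower bound produce samples of widely differing magnitudes. It would also be useful to find conditions, checkable without knowing the mixing time, under which the ellipsoid needs only polynomially many samples.

\begin{thebibliography}{99}

\bibitem[Barber and Pananjady(2025)]{Barber}
Barber, R.~F. and A.~Pananjady (2025).
Predictive inference for time series: why is split conformal effective despite temporal dependence?
arXiv:2510.02471.

\bibitem[Besag and Clifford(1989)]{Besag}
Besag, J. and P.~Clifford (1989).
Generalized Monte Carlo significance tests.
\emph{Biometrika} 76(4), 633--642.

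\bibitem[Biane et~al.(2005)]{BBO}
Biane, P., P.~Bougerol, and N.~O'Connell (2005).
Littelmann paths and Brownian paths.
\emph{Duke Mathematical Journal} 130(1), 127--167.

\bibitem[Chebyshev(1867)]{Chebyshev}
Chebyshev, P.~L. (1867).
Des valeurs moyennes.
\emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 12, 177--184.

\bibitem[Chikina et~al.(2020)]{CFMP}
Chikina, M., A.~Frieze, J.~C. Mattingly, and W.~Pegden (2020).
Separating effect from significance in Markov chain tests.
\emph{Statistics and Public Policy} 7(1), 101--114.

\bibitem[Chikina et~al.(2017)]{CFP}
Chikina, M., A.~Frieze, and W.~Pegden (2017).
Assessing significance in a Markov chain without mixing.
\emph{Proceedings of the National Academy of Sciences} 114(11), 2860--2864.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971).
\emph{An Introduction to Probability Theory and Its Applications}, Volume II (2nd ed.).
Wiley.

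\bibitem[F{\o}lner(1955)]{Folner}
F{\o}lner, E. (1955).
On groups with full Banach mean value.
\emph{Mathematica Scandinavica} 3, 243--254.

\bibitem[Hardin and Rocke(2005)]{Hardin}
Hardin, J. and D.~M. Rocke (2005).
The distribution of robust distances.
\emph{Journal of Computational and Graphical Statistics} 14(4), 928--946.

\bibitem[Khas'minskii(1959)]{Khasminskii}
Khas'minskii, R.~Z. (1959).
On positive solutions of the equation $\mathfrak{A}u+Vu=0$.
\emph{Theory of Probability and Its Applications} 4(3), 309--318.

\bibitem[Kook and Zhang(2024)]{Kook}
Kook, Y. and M.~S. Zhang (2024).
Covariance estimation using Markov chain Monte Carlo.
arXiv:2410.17147.

\bibitem[Saw et~al.(1984)]{Saw}
Saw, J.~G., M.~C.~K. Yang, and T.~C. Mo (1984).
Chebyshev inequality with estimated mean and variance.
\emph{The American Statistician} 38(2), 130--132.

\bibitem[Stellato et~al.(2017)]{Stellato}
Stellato, B., B.~P.~G. Van~Parys, and P.~J. Goulart (2017).
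Multivariate Chebyshev inequality with estimated mean and variance.
\emph{The American Statistician} 71(2), 123--127.

\bibitem[von Neumann(1929)]{vonNeumann}
von Neumann, J. (1929).
Zur allgemeinen Theorie des Masses.
\emph{Fundamenta Mathematicae} 13, 73--116.

\end{thebibliography}

\end{document}
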